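# The Limit of Preconditioning for the Constrained Lasso on Random Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear regression, we observe a design $X\in\mathbb R^{N\times d}$ and labels $y=Xw^*+\xi$ for a $k$-sparse $w^*$, and we want prediction error at most $\varepsilon$. Chandrasekaran, Meka, and Stavropoulos showed that preconditioning followed by $\ell_1$-constrained least squares succeeds on all but a $\delta$ fraction of supports, even for ill-conditioned designs.

Feng recently removed the dependence on the condition number, using a preconditioner with $O(k^2/\delta)$ exceptional coordinates. This number is optimal for preconditioners with a prescribed sparsity pattern. We ask how much can be gained when the preconditioner is unrestricted.

We show that the limit is $L=k^{3/2}/\sqrt\delta$. For $k\ge3$, fixed small $\eta>0$, and large $L$, we construct designs on which least squares under *any* label-independent constraint $\|Uw\|_1\le A$ that keeps $w^*$ feasible needs $\Omega_\eta(L^{1-\eta}/\varepsilon)$ samples to reach a small error $\varepsilon$ at unit noise. The matrix $U$ may have any number of rows, and the radius may be exactly $\|Uw^*\|_1$. Conversely, for every design with no nonzero $k$-sparse null vector, a one-shot preconditioner built from low-stretch trees succeeds with $\widetilde O(L/\varepsilon+k/\varepsilon^2)$ samples, independently of the condition number.

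## 1 Introduction

Let $X\in\mathbb R^{N\times d}$ be a design matrix and let
$$y=Xw^*+\xi,$$
where $w^*$ has at most $k$ nonzero entries and $\xi$ is noise of level $\sigma$. Write $\|w\|_X:=\|Xw\|_2/\sqrt N$. We normalize $\|w^*\|_X\le1$ and seek $\widehat w$ with $\|\widehat w-w^*\|_X^2\le\varepsilon$. Searching over all supports achieves this with $O(\sigma^2k\log(d)/\varepsilon)$ samples [RWY11]. The classical guarantees for efficient methods, in contrast, deteriorate with quantities such as the sparse condition number
$$\kappa_k(X):=\sup\{\|w\|_2/\|w\|_X : w\ne0,\ \|w\|_0\le k\}.$$

A standard remedy is to choose a matrix $U$ from the design and solve the constrained *preconditioned Lasso*
$$\widehat w\in\arg\min\{\|y-Xw\|_2:\ \|Uw\|_1\le A\}.\tag{1}$$
For worst-case supports, Kelner, Koehler, Meka, and Rohatgi proved strong limits on preconditioning [KKMR22a, KKMR22b]. For a uniformly random support, Chandrasekaran, Meka, and Stavropoulos [CMS26] showed that (1) succeeds with only a doubly logarithmic dependence on $\kappa_k(X)$. Their $U$ consists of the rows of a change of basis $B^{-\top}$ that lie outside an exceptional set $I$.

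Feng [Fen26] then found a one-shot construction with $|I|=O(k^2/\delta)$ and $A=k$, where $\delta$ is the fraction of supports allowed to fail. Its sample complexity is $O(\sigma^2k^2(k^2/\delta+\log d)/\varepsilon^2)$ whenever $\kappa_k(X)<\infty$.

The size $k^2/\delta$ matches a lower bound from [CMS26]. However, that bound requires row $j$ of $B^{-1}$ to be supported on $I\cup\{j\}$, so it does not apply once two non-exceptional columns may be combined. It leaves open how many samples (1) needs when $U$ is chosen freely.

### 1.1 Our results

Call $X$ *admissible* if its columns have norm at most $\sqrt N$ and $\kappa_k(X)<\infty$. Throughout, $\delta\in(0,1/2]$ and
$$L:=k^{3/2}/\sqrt\delta .$$
Our main result is a lower bound against every choice of $U$.

**Theorem 1.1.** *For every $\eta\in(0,1/5]$ there are $c_\eta,L_\eta>0$ with the following property. Let $k\ge3$, $L\ge L_\eta$, $d\ge L$, and $N\ge L^{1-\eta}$. There is an admissible $X\in\mathbb R^{N\times d}$ such that, for every matrix $U$ with $d$ columns, more than a $\delta$ fraction of the supports $S\in\binom{[d]}k$ carry a vector $w^*$ with $\|w^*\|_X=1$ for which the following holds.*

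*For every $\sigma>0$, with probability at least $0.9$ over $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$, every solution of (1) with any radius $A\ge\|Uw^*\|_1$ satisfies*
$$\|\widehat w-w^*\|_X^2\ \ge\ c_\eta\min\Big\{1,\ \frac{\sigma^2L^{1-\eta}}N\Big\}.$$

In particular, when $\sigma=1$, the error is still a constant at $N=\lceil L^{1-\eta}\rceil$. Neither the exponent of $k$ nor that of $1/\delta$ can be raised.

**Theorem 1.2.** *Let $X$ be admissible, $2\le k\le d$, and $\gamma\in(0,1/2)$. A randomized polynomial-time algorithm computes $U$ and $A$ from $X,k,\delta$ such that, with probability at least $0.9$, at least a $1-\delta$ fraction of the supports $S$ have the following property.*

*Every $w^*$ supported on $S$ with $\|w^*\|_X\le1$ is feasible for (1). If $\xi$ is $\sigma$-sub-gaussian and independent of $U$, then with probability at least $1-\gamma$,*
$$\|\widehat w-w^*\|_X^2\le\frac{C\sigma^2}{N}\Big(L\log^3\frac d\delta+\log\frac1\gamma\Big)+C\sigma\log d\,\sqrt{\frac{k\log(d/\gamma)}N}.$$

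Thus error $\varepsilon$ is reached with
$$N=\widetilde O\Big(\frac{\sigma^2k^{3/2}}{\varepsilon\sqrt\delta}+\frac{\sigma^2k}{\varepsilon^2}\Big)\tag{2}$$
samples, where $\widetilde O$ hides powers of $\log(d/(\delta\gamma))$. Theorem 1.1 shows that the first term is necessary for (1), up to a factor $L^\eta$. The second term is necessary when one radius must serve all signals (Proposition 3.7).

The matrix in Theorem 1.2 is rectangular. For constant $\delta$, a matrix with at most $d$ rows already achieves (2). If $X$ has full column rank, this matrix comes from an invertible $B$ whose rows use just one more entry than the pattern $I\cup\{j\}$ allows (Theorem 4.1).

Theorem 1.1 concerns the program (1) with $w^*$ feasible, which is how [CMS26] and [Fen26] use it. It is not a computational hardness result. It also does not cover radii below $\|Uw^*\|_1$, as may arise from the penalized Lasso, or overcomplete dictionaries in which the representation of $w^*$ is chosen nonlinearly [KKMR23].

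### 1.2 Intuition behind Theorems 1.1 and 1.2

Suppose that $n$ columns satisfy about $n$ approximate linear relations. If each relation involves two columns, a random support contains one with probability about $k^2/n$. If each involves three, the probability is about $k^3/n^2$. These probabilities equal $\delta$ at $n=k^2/\delta$ and at $n=L$, respectively. We show that a preconditioner can absorb all relations between two columns, but cannot in general absorb those among three.

**Triples are an obstruction.** If $\|Uw\|_1\le A\|w\|_X$ holds for a relation $w$, then every row of $U$ is almost orthogonal to $w$. We choose relations that force each row to be spread evenly over the coordinates. Spread rows have small Euclidean norm compared with their $\ell_1$ norm. This makes the feasible set of (1) wide enough to fit the noise.

The difficulty is that the relations must have only three terms, and the conclusion must survive when $U$ gives up on some of them. We use a tensor power of an almost Euclidean subspace, and we break each of its defining equations into partial sums.

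**Pairs are not an obstruction.** After projecting out about $L$ random columns, a typical support splits into singletons and pairs, and all significant cancellation occurs inside the pairs. We arrange the remaining columns in a low-stretch tree and replace each by its normalized difference with its parent. The difference of two nearby columns is then a sum along a short path.

**Comparison with [KKMR22a, KKMR22b] and [Fen26].** Forcing dense rows by sparse approximate relations is the strategy of [KKMR22a], and the need to tolerate erased relations was identified in [KKMR22b]. Their linear lower bounds concern exact recovery under Gaussian designs and use relations with polylogarithmically many terms. A uniformly random support almost never contains such a relation once $n$ is polynomially larger than $k$. For our exponent, it is essential to get an almost linear bound from three terms.

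Our upper bound keeps Feng's idea of drawing the exceptional set at random in one shot. It replaces the closest comparison span by a tree, and the exchangeability argument by a change of inner product that appears only in the analysis.

## 2 Preliminaries

**Notation.** We write $X^{(j)}$ for column $j$ and $\mathrm{Id}$ for an identity matrix. For a vector $w$, the vector $w_T$ agrees with $w$ on $T$ and is zero elsewhere. The orthogonal projection onto the span of $\{X^{(j)}:j\in I\}$ is $P_I$, and $P_I^\perp=\mathrm{Id}-P_I$. The letter $C$ denotes a universal constant that may change between occurrences. A random vector $\xi$ is $\sigma$-sub-gaussian if $\Pr[|\langle v,\xi\rangle|>t]\le2e^{-t^2/(2\sigma^2)}$ for all unit $v$ and all $t\ge0$.

The program in [CMS26] also imposes $\|w\|_X\le1$. Every vector whose feasibility we use satisfies this constraint, so our results hold with or without it.

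### 2.1 General preconditioners

A set $S\subseteq[d]$ is *$A$-tame* for $U$ if $\|Uw\|_1\le A\|w\|_X$ for all $w$ supported on $S$. Subsets of tame sets are tame.

**Definition 2.1.** A pair $(U,I)$ is an *$(\ell,A,\delta)$-preconditioner* for $X$ if:

(i) $P_I^\perp X=ZU$ for some matrix $Z$ whose columns have norm at most $\sqrt N$;

(ii) $|I|\le\ell$;

(iii) at least a $1-\delta$ fraction of the sets $S\in\binom{[d]}k$ are $A$-tame.

A good preconditioner in the sense of [Fen26] gives such a pair with $A=k$. Our lower bound assumes neither (i) nor (ii).

### 2.2 Known tools

**Fact 2.2** ([Kas77]). *There is $c_0\in(0,1]$ such that, for every even $q$, some subspace $F\subseteq\mathbb R^q$ of dimension $q/2$ satisfies $\|f\|_1\ge c_0\sqrt q\|f\|_2$ for all $f\in F$.*

**Fact 2.3** (Negative association [JP83]). *Let $S\sim\binom{[d]}k$. If $E_1,\dots,E_\nu$ are decreasing events determined by the intersections of $S$ with pairwise disjoint sets, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]$.*

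**Fact 2.4** (Matrix Chernoff [Tro12]). *If $Y_i$ are independent $d\times d$ matrices with $0\preceq Y_i\preceq b\,\mathrm{Id}$ and $\sum_i\mathbb EY_i=\mathrm{Id}$, then $\sum_iY_i\succeq\frac12\mathrm{Id}$ with probability at least $1-de^{-1/(8b)}$.*

**Fact 2.5** (Random principal submatrices). *Let $H\in\mathbb R^{d\times d}$ be symmetric with zero diagonal, let $p=k/d<1$, and suppose $12p\|H\|_{\rm op}\le1$. For $S\sim\binom{[d]}k$,*
$$\Pr\big[\|H_{SS}\|_{\rm op}\ge\tfrac12\big]\le216\,d\exp\Big(-\min\Big\{\frac1{12\max_{i,j}|H_{ij}|},\ \frac1{144\,p\max_j\|H^{(j)}\|_2^2}\Big\}\Big).$$

Bounds of this kind go back to [Tro08, CD12]. For independent sampling with probability $p$, this is [Sch26, Theorem 6] with the zero mask and prefactor $108d$. Such a sample has at least $k$ elements with probability at least $1/2$, and the norm is monotone under inclusion. This gives the stated form.

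**Fact 2.6** (Tree embeddings [FRT04]). *Given a pseudometric $\Delta$ on $n\ge2$ points, one can compute in polynomial time a distribution over $\mathrm{poly}(n)$ trees $\tau$ on those points, with edge lengths given by $\Delta$, whose path metrics satisfy*
$$\mathbb E_\tau\Delta_\tau(i,j)\le C\log n\cdot\Delta(i,j),\qquad\Delta_\tau(i,j)\le C\operatorname{diam}(\Delta).$$

Here the support is made small as in [CCG+98], and Steiner vertices are removed as in [Gup01]. The diameter bound holds because the edge lengths in [FRT04] decrease geometrically from the root. Points at distance zero are merged beforehand.

## 3 The lower bound

We prove a version of Theorem 1.1 with a free size parameter $\Lambda$.

**Theorem 3.1.** *Let $\eta\in(0,1/5]$ and $k\ge3$. Let $\Lambda$ be sufficiently large in terms of $\eta$, with $\Lambda^{1-\eta}\ge4k$, and let $d\ge\Lambda$ and $N\ge\Lambda^{1-\eta}$. Then the conclusion of Theorem 1.1 holds with $\Lambda$ in place of $L$ and $1-\exp(-2k^3/\Lambda^2)$ in place of $\delta$.*

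Theorem 1.1 is the case $\Lambda=L$, because $k\le L^{2/3}$ and $1-e^{-2\delta}\ge\delta$. For large $k$, the choice $\Lambda=k^{3/2-\eta}$ gives failure on all but an $\exp(-2k^{2\eta})$ fraction of supports.

We first describe the design. We then show that a preconditioner which is tame on enough supports respects almost all of its relations, that its rows are therefore spread, and that the program therefore fits the noise.

### 3.1 The design

Set $h=\lceil3/\eta\rceil$, and let $q$ be the largest even integer with $n:=q^h\le\Lambda^{1-\eta}/2$. For large $\Lambda$,
$$k\le\Lambda^{1-\eta}/4\le n,\qquad n+k\le N,\qquad q\le\Lambda^{\eta/3}.$$
Index $\mathbb R^n$ by the grid $[q]^h$. A *line* $\lambda=(p_1,\dots,p_q)$ is obtained by letting one coordinate run through $1,\dots,q$ while fixing the others.

Take $F$ from Fact 2.2 and an orthonormal basis $a_1,\dots,a_{q/2}$ of $F^\perp$. Let $P$ be the orthogonal projection onto $F^{\otimes h}$, and put $a_{\lambda,r}=\sum_{s=1}^qa_r(s)e_{p_s}$. Then
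$$\operatorname{tr}P=2^{-h}n,\qquad Pa_{\lambda,r}=0 .$$

Each column will have a *type*, and each type has an associated vector of norm at most one:

- each grid point $p$ is a type, with vector $v_p=e_p$;
- each $(\lambda,r,s)$ with $r\in[q/2]$ and $s\in[q]$ is a type, with the partial sum $v_{(\lambda,r,s)}=\sum_{i\le s}a_r(i)e_{p_i}$.

The number of types is $t=n(1+hq/2)\le hqn\le d$. Assign a type to every $j\in[d]$ so that each type is used at least $d/(2t)$ times. Let $V\in\mathbb R^{k\times d}$ have unit columns, any $k$ of which are linearly independent. Define
$$X^{(j)}=\sqrt{N/2}\,\big(Pv_{\mathrm{type}(j)},\ \zeta V^{(j)},\ 0\big)\in\mathbb R^n\times\mathbb R^k\times\mathbb R^{N-n-k}.$$
This design is admissible for every $\zeta\in(0,1]$.

It remains to fix $\zeta$. For a set of lines, let $\Pi$ be the orthogonal projection onto the span of their vectors $a_{\lambda,r}$. Choose $\Gamma\ge1$ so that, for every set of lines and every $p$, the vector $\Pi e_p$ is a combination of those vectors with coefficients of $\ell_1$ norm at most $\Gamma$. Such a $\Gamma$ exists because there are finitely many cases. Set $\zeta=1/(6\Gamma n^2)$.

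### 3.2 Almost all relations are respected

Fix $U$, and fix $A_0\ge0$ such that
$$\Pr_{S\sim\binom{[d]}k}[S\text{ is }A_0\text{-tame}]\ge\exp(-2k^3/\Lambda^2).\tag{3}$$
In Sections 3.2 and 3.3, tame means $A_0$-tame.

**Lemma 3.2.** *One can choose a representative index of each type, and a set $W$ of at most $48000\,t^3/\Lambda^2$ representatives, so that every set of at most three representatives outside $W$ is tame.*

*Proof.* Draw $S$, and let $\mathrm{type}(S)$ be the set of types occurring in it. For each type, choose a representative uniformly among its indices in $S$, or among all its indices if it does not occur. Call this choice $\varphi$.

The experiment is invariant under permuting indices within types. Hence $\varphi$ is uniform and independent of $\mathrm{type}(S)$. Since $\varphi(\mathrm{type}(S))\subseteq S$, averaging gives a fixed $\varphi$ with
$$\Pr_S[\varphi(\mathrm{type}(S))\text{ is tame}]\ge\exp(-2k^3/\Lambda^2).$$
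Use this $\varphi$ to identify types with their representatives. Let $K_1,\dots,K_\nu$ be a maximal family of pairwise disjoint non-tame sets of at most three representatives, and let $W$ be their union. By maximality, it only remains to bound $\nu$.

Expose three successive batches of $k'=\lfloor k/3\rfloor\ge k/5$ elements of $S$. Given any history, a specified type has appeared by the end of the next batch with probability at least
$$1-\big(1-\tfrac1{2t}\big)^{k'}\ge\frac{k}{20t}.$$
Thus $\Pr[K_i\subseteq\mathrm{type}(S)]\ge(k/(20t))^3$. If $\varphi(\mathrm{type}(S))$ is tame, none of these events occurs. Fact 2.3 gives
$$\exp(-2k^3/\Lambda^2)\le\exp\big(-\nu(k/(20t))^3\big),$$
so $\nu\le16000\,t^3/\Lambda^2$. □

From now on we identify each type with its representative. In particular, vectors in $\mathbb R^n$ are regarded as vectors in $\mathbb R^d$ supported on the representatives of the grid points.

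Call a line $\lambda$ *broken* if $W$ contains one of its points or one of the types $(\lambda,r,s)$. At most $h|W|$ lines are broken.

**Lemma 3.3.** *If $\lambda$ is not broken, then $\|Ua_{\lambda,r}\|_1\le3(q+1)\zeta A_0$ for every $r$.*

*Proof.* Consider the $q+1$ vectors
$$e_{(\lambda,r,q)}\qquad\text{and}\qquad a_r(s)e_{p_s}+e_{(\lambda,r,s-1)}-e_{(\lambda,r,s)}\quad(s\in[q]),$$
where $e_{(\lambda,r,0)}:=0$. They sum to $a_{\lambda,r}$. Each has at most three nonzero entries, all of magnitude at most one and all outside $W$. Each is annihilated by the first $n$ rows of $X$, so its $X$-norm is at most $3\zeta$. Apply Lemma 3.2 to each of them. □

### 3.3 The rows of $U$ are spread

The next lemma confines the effect of the broken lines to a small part of the grid. Its proof combines two known devices: the linear-algebra bound on closures under line percolation [NW15, BBLN18], and the tensorization argument of Indyk and Szarek [IS10].

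**Lemma 3.4.** *There is $\Omega\subseteq[q]^h$, omitting at most $2^{-h-1}n$ points, such that every $f\in\mathbb R^n$ orthogonal to all $a_{\lambda,r}$ with $\lambda$ unbroken satisfies*
$$\|f_\Omega\|_1\ge(c_0/2)^h\sqrt n\,\|f_\Omega\|_2 .$$

*Proof.* Let $\alpha=c_0^2/4$, and let $D_0$ be the union of the broken lines. Starting from $D_0$, repeatedly add a whole line whenever at least $\alpha q$ of its points are already present. Let $D$ be the final set and $\Omega$ its complement.

To bound $|D|$, put $q'=\lceil\alpha q\rceil$ and $\omega=e^{2\pi\mathrm i/q}$. For a grid point $p$ with coordinates $p(1),\dots,p(h)$, define
$$\psi_p=\bigotimes_{l=1}^hq^{-1/2}\big(1,\omega^{p(l)},\dots,\omega^{(q'-1)p(l)}\big).$$
Then $\sum_p\psi_p\psi_p^*=\mathrm{Id}$ and $\|\psi_p\|_2^2\ge\alpha^h$. By the Vandermonde determinant, any $q'$ of the vectors on a line span all the vectors on that line. So adding lines never enlarges the span. If $Q$ projects onto $\operatorname{span}\{\psi_p:p\in D_0\}$, then
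$$\alpha^h|D|\le\sum_p\|Q\psi_p\|_2^2=\operatorname{tr}Q\le|D_0|\le hq|W|.$$
Lemma 3.2 now gives
$$|D|=O_\eta(q^4n^3/\Lambda^2)=O_\eta(\Lambda^{-2\eta/3}n),$$
which is at most $2^{-h-1}n$ for large $\Lambda$.

Next let $g=f_\Omega$ and $b=c_0\sqrt q/2$. A line $\lambda\not\subseteq D$ is unbroken and has fewer than $\alpha q$ points in $D$. The restriction of $f$ to it lies in $F$, so
$$\|g_\lambda\|_1\ge\big(c_0\sqrt q-\sqrt{\alpha q}\big)\|f_\lambda\|_2\ge b\|g_\lambda\|_2 .$$
The inequality $\|g_\lambda\|_1\ge b\|g_\lambda\|_2$ also holds for lines inside $D$, where $g$ vanishes.

We conclude that $\|g\|_1\ge b^h\|g\|_2$ by induction on $h$. Indeed, let $g^1,\dots,g^q$ be the slices of $g$ along the last coordinate. The line inequality, the triangle inequality in $\mathbb R^q$, and the induction hypothesis give
$$\|g\|_1\ge b\sum_{p\in[q]^{h-1}}\Big(\sum_sg^s(p)^2\Big)^{1/2}\ge b\Big(\sum_s\|g^s\|_1^2\Big)^{1/2}\ge b^h\|g\|_2.\qquad\square$$

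**Lemma 3.5.** *Let $f_i\in\mathbb R^n$ be row $i$ of $U$ restricted to the grid, and let $\Theta=3(2/c_0)^h$. Then*
$$\sum_i\|(f_i)_\Omega\|_2\le\Theta\sqrt n\,A_0 .$$

*Proof.* Let $\Pi$ be the projection associated with the unbroken lines. By Lemma 3.3 and the choice of $\zeta$,
$$\sum_i\|\Pi f_i\|_1=\sum_p\|U\Pi e_p\|_1\le n\Gamma\cdot3(q+1)\zeta A_0\le A_0 .$$
Points of $\Omega$ lie outside $W$, so
$$\sum_i\|(f_i)_\Omega\|_1=\sum_{p\in\Omega}\|Ue_p\|_1\le nA_0 .$$
Applying Lemma 3.4 to each $f_i-\Pi f_i$ yields
$$\sum_i\|(f_i)_\Omega\|_2\le A_0+(2/c_0)^hn^{-1/2}(n+1)A_0\le\Theta\sqrt nA_0.\qquad\square$$

### 3.4 Fitting the noise

One feasible vector that correlates with the noise is enough to force a large error.

**Claim 3.6.** *Let $\bar\xi$ be the projection of $\xi$ onto the column span of $X$. If $w_0$ is feasible for (1) and $x_0=X(w_0-w^*)$, then*
$$\|X(\widehat w-w^*)\|_2\,\big(\|\bar\xi\|_2+\|x_0\|_2\big)\ge\langle\xi,x_0\rangle .$$

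*Proof.* Let $x=X(\widehat w-w^*)$. First-order optimality over the convex feasible set gives $\langle\xi-x,x_0-x\rangle\le0$. Hence $\langle\xi,x_0\rangle\le\langle\bar\xi,x\rangle+\langle x,x_0\rangle$, and Cauchy–Schwarz finishes the proof. □

*Proof of Theorem 3.1.* Let $A(S)$ be the maximum of $\|Uw\|_1$ over $w$ supported on $S$ with $\|w\|_X=1$. It is attained because $\kappa_k(X)<\infty$. Take $A_0$ to be the least number satisfying (3). Then more than a $1-\exp(-2k^3/\Lambda^2)$ fraction of supports have $A(S)\ge A_0$. For such an $S$, let $w^*$ be a maximizer. Every radius $A\ge\|Uw^*\|_1$ is then at least $A_0$.

Write $\xi=\sigma(g,g',g'')$ according to the three blocks of rows of $X$, and define
$$w_0=\frac{(Pg)_\Omega}{20\,\Theta\sqrt n}.$$
Entry $i$ of $Uw_0$ is a centered Gaussian with standard deviation at most $\|(f_i)_\Omega\|_2/(20\Theta\sqrt n)$. By Lemma 3.5 and Markov's inequality, $\|Uw_0\|_1\le A_0$ with probability at least $0.95$. On this event, $w_0$ is feasible for all the radii in question.

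The variable $\|(Pg)_\Omega\|_2^2$ has mean $\sum_{p\in\Omega}P_{pp}\ge2^{-h-1}n$, and its variance is at most twice its mean. So, for large $\Lambda$, the following hold together with probability at least $0.95$:
$$\|(Pg)_\Omega\|_2^2\ge2^{-h-2}n,\qquad\|(g,g')\|_2\le2\sqrt n,\qquad|\langle\xi,Xw^*\rangle|\le3\sigma\sqrt N .$$
They imply $\|w_0\|_2\le1$, $\|Vw_0\|_2\le\sqrt n$, and $\|w_0\|_X\le1$. Moreover,
$$\langle\xi,X(w_0-w^*)\rangle\ge\sigma\sqrt{N/2}\,\Big(\frac{2^{-h-2}\sqrt n}{20\,\Theta}-2\zeta n\Big)-3\sigma\sqrt N\ge c\,\sigma\sqrt{Nn},$$
where $c>0$ depends only on $\eta$. Since $\|\bar\xi\|_2\le2\sigma\sqrt n$, Claim 3.6 gives
$$\|\widehat w-w^*\|_X^2\ge\frac{c^2\sigma^2n}{(2\sigma\sqrt n+2\sqrt N)^2}\ge\frac{c^2}{16}\min\Big\{1,\frac{\sigma^2n}N\Big\}.$$
Finally, $n\ge\Lambda^{1-\eta}/4$. □

The second term of (2) is the familiar slow rate. The same claim shows that no choice of $U$ removes it when the radius is fixed in advance.

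**Proposition 3.7.** *Let $\max\{k,1000\}\le d\le N$, and let $X$ be $\sqrt N\,\mathrm{Id}$ padded with zero rows. Suppose that at least half of the supports are $A$-tame for $U$. For $w^*=0$ and $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$, with probability at least $0.9$,*
$$\|\widehat w\|_X^2\ge\tfrac1{144}\min\{k/d,\ \sigma^2d/N\}.$$

*Proof.* Let $\pi_j=\Pr[j\in S\text{ and }S\text{ is }A\text{-tame}]$. Then $\pi_j\le k/d$ and $\sum_j\pi_j\ge k/2$. Define $w_0$ to have entries $\operatorname{sign}(\xi_j)\pi_j/\sqrt k$. It is a convex combination of zero and unit vectors on tame supports, so it is feasible. Also $\|w_0\|_X^2\le k/d$.

The variable $\langle\xi,Xw_0\rangle/(\sigma\sqrt N)$ has mean at least $0.39\sqrt k$ and variance at most $k/d$. By Chebyshev's inequality, with probability at least $0.9$ it exceeds $\sqrt k/4$ and $\|\bar\xi\|_2\le2\sigma\sqrt d$. Now apply Claim 3.6. □

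For small $\varepsilon$, take $d=\lfloor k/(200\varepsilon)\rfloor$. On these designs, error $\varepsilon$ then requires $N=\Omega(\sigma^2k/\varepsilon^2)$.

## 4 The matching preconditioner

Set
$$\theta=\frac1{12\ln(1000d/\delta)},\qquad m=\frac{24L}{\theta^2},\qquad R=\Big\lceil\frac{8m}k\ln(20d)\Big\rceil .$$
Given $I$, write $\rho(w)=\|P_I^\perp Xw\|_2/\sqrt N$ for the residual norm of $w$, and put $\rho_j=\rho(e_j)$.

**Algorithm 1** TreePreconditioner$(X,k,\delta)$

1. If $d<4m$, return $U=0$ and $I=[d]$.
2. Independently draw $Rk$ uniform indices and $R$ uniform $k$-subsets of $[d]$. Let $I$ be their union.
3. Let $J=\{j:\rho_j>0\}$. If $J$ is empty, return $(0,I)$. Otherwise set $z_0=0$ and $z_j=P_I^\perp X^{(j)}/(\sqrt N\rho_j)$ for $j\in J$.
4. Apply Fact 2.6 to the pseudometric $\Delta(i,j)=\min\{\|z_i-z_j\|_2,\|z_i+z_j\|_2\}$ on $J\cup\{0\}$. This gives trees $\tau$ with probabilities $\mu_\tau$.
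5. Root each $\tau$ at $0$, and let $\pi(j)$ be the parent of $j$. Starting with $s_0=1$, choose signs so that $\|s_jz_j-s_{\pi(j)}z_{\pi(j)}\|_2=\Delta(j,\pi(j))$.
6. For $j\in J$, set $\phi_j=\sum_i\Delta(i,\pi(i))e_i\in\mathbb R^J$, summing over the non-root vertices $i$ on the path from $j$ to $0$. Let column $j$ of $U_\tau$ be $s_j\rho_j\phi_j$ for $j\in J$, and zero otherwise.
7. Return $(U,I)$, where $U$ stacks the matrices $\mu_\tau U_\tau$.

**Theorem 4.1.** *Let $X$ be admissible and $2\le k\le d$, and let $\ell=CL\log^3(d/\delta)$. Each of the following holds with probability at least $0.9$.*

(a) *The pair $(U,I)$ is an $(\ell,C\sqrt k\log d,\delta)$-preconditioner.*

(b) *For a single tree $\tau\sim\mu$, the pair $(U_\tau,I)$ is an $(\ell,C\sqrt{k/\delta}\log d,\delta)$-preconditioner.*

*Moreover, if $X$ has full column rank, then $U_\tau$ consists of the rows of $B^{-\top}$ outside $I$, for an invertible $B$ whose row $j$ is supported on $I\cup\{j,\pi(j)\}$.*

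The early returns satisfy the theorem trivially, with $U_\tau=0$, so we assume $d\ge4m$. We first show that most supports split into singletons and pairs. We then bound the cost of each piece in the tree.

### 4.1 A balanced inner product

For a positive definite $M$, let $Q_T$ be the orthogonal projection onto $\operatorname{span}\{M^{1/2}e_j:j\in T\}$. The next lemma is a variant of Forster's isotropic position [For02] that balances whole random subspaces as well as single columns. Its fixed-point equation is modeled on the regularized Tyler estimator [SBP14]. The algorithm never computes $M$.

**Lemma 4.2.** *There is a positive definite $M\in\mathbb R^{d\times d}$, not depending on $I$, such that:*

(i) *$\|M^{1/2}w\|_2^2\le2\|w\|_X^2$ for every $k$-sparse $w$;*

(ii) *$\mathbb E_jQ_{\{j\}}\preceq\frac1m\mathrm{Id}$ and $\mathbb E_TQ_T\preceq\frac km\mathrm{Id}$, for uniform $j\in[d]$ and $T\in\binom{[d]}k$;*

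(iii) *with probability at least $0.95$ over $I$, every $w\in\mathbb R^d$ satisfies $\rho(w)^2\le2\|M^{1/2}w\|_2^2$.*

*Proof.* Let $\kappa=\kappa_k(X)$ and $\Sigma=X^\top X/N+\kappa^{-2}\mathrm{Id}$. Write $[M]_T^{-1}$ for $(M_{TT})^{-1}$ padded with zeros, and define
$$\Psi(M)=\Big(\Sigma^{-1}+m\,\mathbb E_j[M]_{\{j\}}^{-1}+\tfrac mk\,\mathbb E_T[M]_T^{-1}\Big)^{-1}.$$
This map is continuous and order preserving on positive definite matrices, and $\Psi(\Sigma)\preceq\Sigma$. For $c=1/(2\kappa^2)$, the assumption $d\ge4m$ gives
$$\Psi(c\,\mathrm{Id})\succeq\big(\kappa^2+\tfrac{2m}{cd}\big)^{-1}\mathrm{Id}\succeq c\,\mathrm{Id}.$$
The iterates starting from $\Sigma$ therefore decrease and stay above $c\,\mathrm{Id}$. Their limit $M\preceq\Sigma$ is a fixed point, and (i) follows from the definition of $\kappa$.

Since $Q_T=M^{1/2}[M]_T^{-1}M^{1/2}$, the fixed-point equation reads
$$\mathrm{Id}=M^{1/2}\Sigma^{-1}M^{1/2}+m\,\mathbb E_jQ_{\{j\}}+\tfrac mk\,\mathbb E_TQ_T.\tag{4}$$
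This proves (ii).

For (iii), let $b=m/(Rk)$ and consider
$$Y=M^{1/2}\Sigma^{-1}M^{1/2}+b\sum_TQ_T,$$
where $T$ runs over the sampled singletons and $k$-sets. By (4), $\mathbb EY=\mathrm{Id}$. Split the deterministic term into equal pieces of norm at most $b$. Fact 2.4 then gives $Y\succeq\frac12\mathrm{Id}$ with probability at least $0.95$.

Suppose this occurs, and let $f$ vanish on $I$. Every sampled $Q_T$ annihilates $M^{-1/2}f$, so $f^\top\Sigma^{-1}f\ge\frac12f^\top M^{-1}f$. By duality,
$$\rho(w)\le\min_{\operatorname{supp}(v)\subseteq I}\|\Sigma^{1/2}(w-v)\|_2=\max_{\substack{f_I=0\\ f^\top\Sigma^{-1}f\le1}}\langle f,w\rangle\le\sqrt2\,\|M^{1/2}w\|_2.\qquad\square$$

### 4.2 Most supports split into singletons and pairs

Let $u_j$ be the unit vector in the direction $M^{1/2}e_j$, and put $G_{ij}=\langle u_i,u_j\rangle$. Call a pair of distinct indices *close* if $|G_{ij}|\ge\theta$. Lemma 4.2(ii) gives
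$$\|G\|_{\rm op}\le d/m,\qquad\sum_jG_{ij}^2\le d/m\quad\text{for every }i.\tag{5}$$
So each index is close to at most $d/(\theta^2m)-1\le(d-1)/(\theta^2m)$ others, and
$$\mathbb E_S[\text{number of close pairs in }S]\le\frac{k^2}{2\theta^2m}\le\sqrt{k\delta}.\tag{6}$$

**Lemma 4.3.** *At least a $1-\delta/2$ fraction of the supports $S$ have the following properties. The close pairs in $S$ are disjoint. If $\mathcal K$ is the partition of $S$ into these pairs and the remaining singletons, then every $w$ supported on $S$ satisfies*
$$\sum_{K\in\mathcal K}\|M^{1/2}w_K\|_2^2\le107\,\|M^{1/2}w\|_2^2 .$$

*Proof.* We begin with the close pairs. For a close pair $K\subseteq S$, put $\beta_K=\operatorname{tr}(Q_KQ_{S\setminus K})$. Conditioned on $K\subseteq S$, the set $S\setminus K$ can be generated by drawing a uniform $k$-set $T$ and keeping $k-2$ random elements of $T\setminus K$. Hence $\mathbb E[\beta_K\mid K\subseteq S]\le2k/m$ by Lemma 4.2(ii). With (6),
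$$\mathbb E\sum_K\beta_K\le\frac{k^3}{\theta^2m^2}=\frac{\delta\theta^2}{576}.$$
Thus $\sum_K\beta_K<\theta^2$, except with probability $\delta/576$. On this event the close pairs are disjoint, since two close pairs $\{i,j\}$ and $\{j,l\}$ would give $\beta_{\{i,j\}}\ge G_{jl}^2\ge\theta^2$.

Next we treat the remaining indices. Obtain $H$ from $G$ by zeroing all entries of magnitude at least $\theta$, including the diagonal. By (5), the absolute row sums of $G-H$ are at most $d/(\theta m)$, so $\|H\|_{\rm op}\le2d/(\theta m)$. Since $m\ge24k/\theta$, Fact 2.5 applies and gives
$$\Pr[\|H_{SS}\|_{\rm op}\ge\tfrac12]\le216\,d\,e^{-1/(12\theta)}\le\delta/4 .$$

Fix $S$ with $\sum_K\beta_K<\theta^2$ and $\|H_{SS}\|_{\rm op}<1/2$. Put $v=M^{1/2}w$ and $v^K=M^{1/2}w_K$. Summing over the close pairs only, define
$$v'=\sum_Kv^K,\qquad s^2=\sum_K\|v^K\|_2^2 .$$
The vector $v-v^K$ lies in the range of $Q_{S\setminus K}$, and $\|Q_KQ_{S\setminus K}\|_{\rm op}^2\le\beta_K$. Therefore
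$$\|v\|_2\ge\|(\mathrm{Id}-Q_K)(v-v^K)\|_2\ge\tfrac12\|v-v^K\|_2,$$
and so $|\langle v^K,v-v^K\rangle|\le2\sqrt{\beta_K}\,\|v^K\|_2\|v\|_2$. Summing and applying Cauchy–Schwarz, we get
$$|\langle v',v\rangle-s^2|\le2\theta s\|v\|_2\le s\|v\|_2.\tag{7}$$
The same argument applies with $v'$ in place of $v$. It gives $\|v'\|_2^2\le s^2+s\|v'\|_2$, and hence $\|v'\|_2\le2s$. Substituting this into (7) gives $s\le3\|v\|_2$, so $\|v-v'\|_2\le7\|v\|_2$.

On the singletons, $G$ agrees with $\mathrm{Id}+H$, so their Gram matrix is at least $\frac12\mathrm{Id}$. They therefore contribute at most $2\|v-v'\|_2^2\le98\|v\|_2^2$. The pairs contribute $s^2\le9\|v\|_2^2$. □

### 4.3 Representing a pair along the tree

For $K=\{i,j\}\subseteq J$ with $\Delta(i,j)>0$, define the stretch $\operatorname{str}_\tau(K)=\Delta_\tau(i,j)/\Delta(i,j)\ge1$. For all other sets of size at most two, set it to $1$. If $\Delta(i,j)=0$, then $\Delta_\tau(i,j)=0$ for every tree in the distribution.

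**Lemma 4.4.** *For every tree $\tau$:*

(i) *$P_I^\perp X=Z_\tau U_\tau$, where the columns of $Z_\tau$ have norm at most $\sqrt N$;*

(ii) *if $w$ is supported on $K$ and $|K|\le2$, then $\|U_\tau w\|_1\le C\operatorname{str}_\tau(K)\rho(w)$.*

*Proof.* Define
$$Z_\tau^{(j)}=\sqrt N\,\frac{s_jz_j-s_{\pi(j)}z_{\pi(j)}}{\Delta(j,\pi(j))},\tag{8}$$
or zero if the denominator vanishes. Telescoping gives $Z_\tau\phi_j=\sqrt Ns_jz_j$, which proves (i).

For (ii), note that $\|\phi_j\|_1=\Delta_\tau(0,j)\le C$ and $\|\phi_i-\phi_j\|_1=\Delta_\tau(i,j)$. Coordinates outside $J$ affect neither side of the inequality, and the case of one nonzero coordinate is immediate.

So let $K=\{i,j\}\subseteq J$, and put
$$a=s_i\rho_iw_i,\qquad b=s_j\rho_jw_j,\qquad p=s_iz_i,\qquad p'=s_jz_j.$$
We may assume $|a|\ge|b|>0$. With $\chi=\operatorname{sign}(ab)$,
$$\rho(w)^2=\|ap+bp'\|_2^2=(|a|-|b|)^2+|ab|\,\|p+\chi p'\|_2^2 .$$
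It follows that
$$|a|-|b|\le\rho(w),\qquad|b|\,\|p+\chi p'\|_2\le\rho(w),\qquad|b|\,\Delta_\tau(i,j)\le\operatorname{str}_\tau(K)\rho(w).$$
On the other hand,
$$\|U_\tau w\|_1=\|a\phi_i+b\phi_j\|_1\le C(|a|-|b|)+|b|\,\|\phi_i+\chi\phi_j\|_1 .$$
If $\chi=-1$, the last term equals $|b|\Delta_\tau(i,j)$. If $\chi=1$, it is at most $2C|b|$, and we use
$$2\le\|p+p'\|_2+\|p-p'\|_2\le\|p+p'\|_2+\Delta_\tau(i,j).$$
In both cases the three bounds above give (ii). □

*Proof of Theorem 4.1.* We have $|I|\le2Rk\le\ell$. Lemma 4.4(i) gives condition (i) of Definition 2.1 for $U_\tau$. Placing the matrices $Z_\tau$ side by side gives it for $U$.

Condition on the event in Lemma 4.2(iii), and let $S$ satisfy Lemma 4.3. Lemmas 4.2 and 4.3 show that every $w$ supported on $S$ satisfies
$$\sum_{K\in\mathcal K}\rho(w_K)^2\le428\,\|w\|_X^2.\tag{9}$$
By Lemma 4.4(ii), Fact 2.6, and Cauchy–Schwarz,
$$\|Uw\|_1=\mathbb E_\tau\|U_\tau w\|_1\le C\log d\sum_{K\in\mathcal K}\rho(w_K)\le C\sqrt k\log d\,\|w\|_X .$$
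This proves (a).

For (b), let $\operatorname{str}_\tau[S]$ be the total stretch of the close pairs in $S$. Lemma 4.4(ii) and (9) give
$$\|U_\tau w\|_1\le C\big(\sqrt k+\operatorname{str}_\tau[S]\big)\|w\|_X .$$
By (6), $\mathbb E_{\tau,S}\operatorname{str}_\tau[S]\le C\sqrt{k\delta}\log d$. Apply Markov's inequality first over $\tau$ and then over $S$. With probability at least $0.95$ over $\tau$, all but a $\delta/2$ fraction of supports have $\operatorname{str}_\tau[S]\le C\sqrt{k/\delta}\log d$. This proves (b).

Finally, suppose that $X$ has full column rank. Then $J=[d]\setminus I$, and the denominators in (8) are positive. Define $B$ by letting column $j$ of $XB^\top$ be $X^{(j)}$ for $j\in I$ and $Z_\tau^{(j)}$ otherwise. By (8), $B$ has the stated support. If we list $I$ first and parents before children, it is triangular with nonzero diagonal. Applying $P_I^\perp$ to $X=(XB^\top)B^{-\top}$ identifies the rows of $B^{-\top}$ outside $I$ with $U_\tau$. □

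## 5 Regression from a general preconditioner

We use the usual slow-rate argument, as in [CMS26], but bound the exceptional directions separately.

**Lemma 5.1.** *Let $(U,I)$ be an $(\ell,A,\delta)$-preconditioner with $\mathrm{poly}(d)$ rows, and suppose $\|Uw^*\|_1\le A$. If $\xi$ is $\sigma$-sub-gaussian, then with probability at least $1-\gamma$,*
$$\|\widehat w-w^*\|_X^2\le\frac{C\sigma^2(\ell+\log(1/\gamma))}N+C\sigma A\sqrt{\frac{\log(d/\gamma)}N}.$$

*Proof.* Let $x=X(\widehat w-w^*)=P_Ix+ZU(\widehat w-w^*)$. Comparing the objective at $\widehat w$ and at $w^*$ gives
$$\|x\|_2^2\le2\langle\xi,x\rangle\le2\|P_I\xi\|_2\|x\|_2+4A\|Z^\top\xi\|_\infty .$$
Hence $\|x\|_2^2\le4\|P_I\xi\|_2^2+8A\|Z^\top\xi\|_\infty$.

A union bound over a $1/2$-net of the unit sphere in the range of $P_I$ gives $\|P_I\xi\|_2^2\le C\sigma^2(\ell+\log(1/\gamma))$. A union bound over the columns of $Z$ gives $\|Z^\top\xi\|_\infty\le C\sigma\sqrt{N\log(d/\gamma)}$. Each bound fails with probability at most $\gamma/2$. □

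*Proof of Theorem 1.2.* Algorithm 1 runs in polynomial time and returns a matrix with $\mathrm{poly}(d)$ rows. Combine Theorem 4.1(a) with Lemma 5.1. □

Part of the gain in (2) comes from this analysis alone. Applied to Feng's preconditioner, Lemma 5.1 gives $\widetilde O(\sigma^2k^2/(\delta\varepsilon)+\sigma^2k^2/\varepsilon^2)$ samples. The rest of the gain comes from the new preconditioner.

The lemma also turns Theorem 1.1 into a statement about preconditioners themselves.

**Corollary 5.2.** *On the design of Theorem 1.1, with $L$ sufficiently large in terms of $\eta$, every $(\ell,A,\delta)$-preconditioner with $\mathrm{poly}(d)$ rows satisfies $\ell+A^2\log d=\Omega_\eta(L^{1-\eta})$.*

*Proof.* Some support given by Theorem 1.1 is $A$-tame, because the two fractions sum to more than one. Its vector $w^*$ is therefore feasible. Compare Theorem 1.1 with Lemma 5.1 at $\sigma^2=N/L^{1-\eta}$ and $\gamma=0.1$. □

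## 6 Conclusions

On random supports, the barrier at $k^2/\delta$ comes from the sparsity pattern imposed on good preconditioners. Without that pattern, the barrier for the constrained preconditioned Lasso with a feasible signal is $k^{3/2}/\sqrt\delta$, up to logarithmic factors and an arbitrarily small loss in the exponent. Low-stretch trees reach it on every admissible design, and relations among three columns prevent any choice of $U$ from passing it.
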